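\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\X}{\mathbb X}
\newcommand{\PP}{\mathcal P}
\newcommand{\dx}{\,\mathrm d}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Lower Bounds for Sinkhorn Dithering over a Range of Regularization Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dithering replaces a probability measure by a nearby measure with $N$ atoms.
We ask how well one such measure can do for several Sinkhorn divergences $S_\varepsilon$ at once.
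Let the target be a product measure on $[-1,1]^d$ whose density lies between two positive constants, and let the weights of the atoms be free.
For the squared Euclidean cost, the optimal error is $\exp(-\Theta(N^{1/d}\log N))$ for a single $\varepsilon$.
On every nondegenerate compact interval of positive parameters, however short, we prove that it is $\exp(-\Theta(N^{1/d}(\log N)^{1-1/d}))$.
Consequently, for almost every $\varepsilon$, a given sequence of point measures fails to stay within any fixed power of the optimal error.
We obtain such a gap also for equal weights and, if $d=1$, for the cost given by the negative Gaussian kernel.
For this cost, the $\Gamma$-convergence to the discrepancy established by Neumayer and Steidl thus does not make discrepancy minimizers nearly optimal uniformly in $N$.
For the same cost on any compact set with interior points, we show that the difference of the two optimal potentials lies in the kernel's Hilbert space, up to a constant, only if the measures coincide or are both Dirac measures.
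\end{abstract}

\section{Introduction}

Replacing a probability measure $\mu$ by finitely many points is the common task behind quadrature, halftoning and data compression.
Classically, the error is measured by a discrepancy $\mathscr D_K$ with respect to a kernel $K$, see \cite{GPS,NW}.
Optimal rates have been studied, e.g., for Gaussian kernels \cite{KOG} and for powers of the distance \cite{CFFM}.

Sinkhorn divergences $S_\varepsilon$ provide a whole family of alternatives, which joins optimal transport at $\varepsilon=0$ to a discrepancy at $\varepsilon=\infty$, see \cite{Feydy,GPC}.
Neumayer and Steidl \cite{NS} analyzed this family on compact sets.
For Lipschitz costs $c=-K$, they proved that $S_\varepsilon(\mu,\cdot)$ $\Gamma$-converges to $\frac12\mathscr D_K^2(\mu,\cdot)$ as $\varepsilon\to\infty$.
They also showed that the optimal potentials $\hat\varphi_\varepsilon,\hat\psi_\varepsilon$ converge uniformly, and that the difference of the limits, normalized in the Hilbert space $H_K$ of the kernel, is the dual potential of $\mathscr D_K$.
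After dithering a Gaussian on a square with the cost $\|x-y\|$, they recommend a fairly large $\varepsilon$ or the discrepancy itself, since small parameters are expensive.
This raises the question whether points computed for one parameter remain good for the others.

For the squared Euclidean cost and a fixed $\varepsilon$, very few points are needed.
Kokot and Luedtke \cite{KL} showed that slightly more than $\log^d n$ weighted points match the accuracy of $n$ random samples.
Their method relies on the second order expansion of $S_\varepsilon$, see also \cite{GLN}.
Lavenant et al.\ \cite{LLMST} identified this expansion, up to equivalence, with a kernel norm depending on $\mu$ and $\varepsilon$.
These works keep $\varepsilon$ fixed, and we know of no earlier lower bound for a range of parameters.

We determine the optimal rate for such a range, up to constant factors in the exponent.
Let $\mu$ be a product measure on $[-1,1]^d$ whose density lies between two positive constants, such as the truncated Gaussian in \cite{NS}.
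For the squared Euclidean cost, Theorem~\ref{thm:main} gives
\begin{align*}
\inf_\nu S_\varepsilon(\mu,\nu)&=\exp\bigl(-\Theta(N^{1/d}\log N)\bigr),\\
\inf_\nu\max_{\varepsilon\in E}S_\varepsilon(\mu,\nu)&=\exp\bigl(-\Theta(N^{1/d}(\log N)^{1-1/d})\bigr),
\end{align*}
where $\nu$ has at most $N$ atoms and $E\subset(0,\infty)$ is any compact set of positive logarithmic capacity.
The first line is the rate familiar from Gaussian discrepancies and serves as a benchmark.
The second line is the main result.
Nothing like it occurs for Gaussian discrepancies on the cube, where one tensor product Gauss rule attains the first rate for all bandwidths in a compact range.
The theorem also covers $c=-K$ with the Gaussian kernel $K$ if $d=1$, and Theorem~\ref{thm:emp} treats equal weights.
By Corollary~\ref{cor:sequence}, the minimizers of a discrepancy fail in these settings, for almost every $\varepsilon$, to stay within a fixed power of the optimal Sinkhorn error.

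The obstruction comes from complex singularities of the potentials.
A small value of $S_\varepsilon(\mu,\nu)$ forces the Cauchy transforms of $\mu$ and $\nu$ to nearly agree at each singularity.
For one $\varepsilon$ these points are isolated, but they move with $\varepsilon$ and sweep out curves.
To find singularities for the Gaussian kernel, we prove a rigidity statement which also limits the convergence of the potentials in \cite{NS}.
On sets with interior points, $\hat\varphi_\varepsilon-\hat\psi_\varepsilon$ lies outside $H_K+\R$ for every finite $\varepsilon$, except in two trivial cases, see Theorem~\ref{thm:rkhs}.

Section~\ref{sec:prelim} fixes the notation.
In Section~\ref{sec:weighted}, we compare $S_\varepsilon(\mu,\cdot)$ with a weighted discrepancy.
The singularities are studied in Section~\ref{sec:potentials}, and the bounds for dithering are derived in Section~\ref{sec:dithering}.
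Section~\ref{sec:conclusions} lists what remains open.
The classical tools are stated in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Measures and polynomials}
Let $\X\subset\R^d$ be compact and let $\PP(\X)$ be the set of its Borel probability measures.
The subset $\PP^N_{\rm atom}$ consists of the measures supported on at most $N$ points, and $\PP^N_{\rm emp}$ of the measures $\frac1N\sum_{j=1}^N\delta_{x_j}$, where points may be repeated.
We write $\Pi_n$ for the real univariate polynomials of degree at most $n$ and $\|\cdot\|_\infty$ for the maximum norm on $\X$.
The letters $C$ and $\gamma$ stand for positive constants which may change from line to line.
They never depend on $\nu$, $N$ or polynomial degrees.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

\paragraph{Discrepancies}
A continuous positive definite kernel $K$ has a reproducing kernel Hilbert space $H_K(\X)$, which we complexify when needed.
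Its discrepancy satisfies
\begin{equation}\label{eq:discrepancy}
\mathscr D_K^2(\mu,\nu)=\sup_{\|f\|_{H_K}\le1}\Bigl|\int_\X f\dx\xi\Bigr|^2=\int_{\X^2}K\dx(\xi\otimes\xi),\qquad \xi=\mu-\nu.
\end{equation}
The space of the kernel $e^{-a\|x-y\|^2}$ on $\R^d$ consists of restrictions of entire functions with $|f(z)|\le\|f\|e^{2a\|\im z\|^2}$.
For $d=1$, an entire function belongs to it precisely if
\begin{equation}\label{eq:gaussnorm}
\|f\|^2=\frac{2a}{\pi}\int_{\R^2}|f(u+iv)|^2e^{-4av^2}\dx u\dx v
\end{equation}
is finite, see \cite[Sect.~4.4]{SC}.
The space on $\X$ is obtained by restriction, which does not increase norms.

\paragraph{Sinkhorn divergences}
For a symmetric Lipschitz cost $c$ and $\varepsilon>0$, let
\begin{align}
\OT_\varepsilon(\mu,\nu)&=\min_\pi\int_{\X^2}c\dx\pi+\varepsilon\,\mathrm{KL}(\pi,\mu\otimes\nu)\label{eq:primal}\\
&=\max_{\varphi,\psi\in C(\X)}\int_\X\varphi\dx\mu+\int_\X\psi\dx\nu-\varepsilon\int_{\X^2}\bigl(e^{(\varphi(x)+\psi(y)-c(x,y))/\varepsilon}-1\bigr)\dx(\mu\otimes\nu),\label{eq:dual}
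\end{align}
where $\pi$ has marginals $\mu$ and $\nu$.
Optimal potentials exist and fulfill
\begin{equation}\label{eq:potentials}
\hat\varphi_\varepsilon=-\varepsilon\log\int_\X e^{(\hat\psi_\varepsilon(y)-c(\cdot,y))/\varepsilon}\dx\nu(y),\qquad
\hat\psi_\varepsilon=-\varepsilon\log\int_\X e^{(\hat\varphi_\varepsilon(y)-c(\cdot,y))/\varepsilon}\dx\mu(y)
\end{equation}
on the supports of $\mu$ and $\nu$, respectively, see \cite[Sect.~5]{NS}.
We extend them to $\X$ by these formulas, which makes them unique up to an additive constant.
The Sinkhorn divergence is
\[
S_\varepsilon(\mu,\nu)\coloneqq\OT_\varepsilon(\mu,\nu)-\tfrac12\OT_\varepsilon(\mu,\mu)-\tfrac12\OT_\varepsilon(\nu,\nu).
\]
It is continuous in $\varepsilon$, since $\OT_\varepsilon$ is concave in $\varepsilon$.
For compact $E\subset(0,\infty)$, we set $S_E\coloneqq\max_{\varepsilon\in E}S_\varepsilon$.

Adding $a(x)+a(y)$ to the cost does not change $S_\varepsilon$.
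Hence, both of our costs can be written as $c=-K$ with a positive definite kernel:
\[
\text{(Q)}\quad K(x,y)=2\langle x,y\rangle,\qquad\qquad\text{(G)}\quad K(x,y)=e^{-\|x-y\|^2}.
\]
Case (Q) corresponds to the cost $\|x-y\|^2$.
Throughout, we are in one of these cases and abbreviate
\[
t\coloneqq1/\varepsilon,\qquad k_t\coloneqq e^{tK},\qquad H_t\coloneqq H_{k_t}(\X).
\]
The kernel $k_t$ is positive definite and extends to an entire function of $(t,x,y)$.

\paragraph{Polar sets}
A Borel set in $\CC$ is \emph{polar}, or of logarithmic capacity zero, if none of its compact subsets carries a probability measure of finite logarithmic energy.
Countable unions of such sets are polar, and so are their images and preimages under nonconstant holomorphic functions, see \cite[Ch.~3]{Ransford}.
Polar sets have Hausdorff dimension zero.
In particular, subsets of $\R$ with positive Lebesgue measure are not polar.

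\section{Weighted discrepancies}\label{sec:weighted}

We start with the exponential of the potential for transporting $\mu$ to itself.
This function also plays a central role in \cite{Feydy,LLMST}.

\begin{lemma}\label{lem:r}
Let $\mu\in\PP(\X)$.
\begin{itemize}
\item[i)] For $t>0$, there is a unique positive $r=r_{\mu,t}\in C(\X)$ with
\begin{equation}\label{eq:r}
r(x)=\int_\X\frac{k_t(x,y)}{r(y)}\dx\mu(y).
\end{equation}
It satisfies $\|r\|_{H_t}=1$, $\OT_\varepsilon(\mu,\mu)=-2\varepsilon\int\log r\dx\mu$ and $|\log r|\le\frac32t\max_{\X^2}|K|$.
\item[ii)] The right-hand side of \eqref{eq:r} extends $(t,z)\mapsto r_{\mu,t}(z)$ holomorphically to $U\times\CC^d$, where $U\subset\CC$ is a connected neighborhood of $(0,\infty)$.
For each $z\in\CC^d$, we have $r_{\mu,t}(z)\to1$ as $t\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
i) For $\nu=\mu$, problem \eqref{eq:dual} is concave and symmetric, so it has a solution $(\varphi,\varphi)$.
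By \eqref{eq:potentials}, the function $r=e^{-t\varphi}$ solves \eqref{eq:r} and gives the stated optimal value.
Any positive solution of \eqref{eq:r} lies in $H_t$ and satisfies $\langle f,r\rangle_{H_t}=\int f/r\dx\mu$, whence $\|r\|_{H_t}=1$.
If $s$ is a solution for a measure $\nu$, then
\begin{equation}\label{eq:identity}
\int_\X\frac fr\dx(\mu-\nu)=\langle f,r-s\rangle_{H_t}+\int_\X\frac{f\,(r-s)}{rs}\dx\nu,\qquad f\in H_t.
\end{equation}
Taking $\nu=\mu$ and $f=r-s$ proves uniqueness.
With $b=t\max|K|$ and $A=\int1/r\dx\mu$, we have $e^{-b}A\le r\le e^bA$.
Inserting this into the definition of $A$ gives $e^{-b}\le A^2\le e^b$, and the bound follows.

ii) The difference of the two sides of \eqref{eq:r} is holomorphic in $(t,r)\in\CC\times C(\X;\CC)$ near a positive solution.
Its derivative in $r$ is
\[
h\mapsto h+\int_\X k_t(\cdot,y)\frac{h(y)}{r(y)^2}\dx\mu(y),
\]
a compact perturbation of the identity.
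If $h$ is in its kernel, integration against $\bar h r^{-2}\mu$ and positive definiteness give $h=0$ $\mu$-a.e., and then $h=0$ on $\X$.
So the derivative is invertible, and the implicit function theorem yields local holomorphic solutions.
For real $t$ they are real and positive, hence equal to $r_{\mu,t}$, and so they patch together.
The limit follows from \eqref{eq:r} and the bound in i).
\end{proof}

Next, we compare $S_\varepsilon(\mu,\cdot)$ with the discrepancy of the kernel $k_t(x,y)/(r(x)r(y))$.
The infinitesimal version of this comparison is contained in \cite{LLMST}.
Lower bounds by a kernel norm, like the one in the proof, go back to \cite{Feydy,Sejourne}.

\begin{proposition}\label{prop:equiv}
Uniformly for $\mu,\nu\in\PP(\X)$ and $\varepsilon$ in a compact subset of $(0,\infty)$, we have
\[
S_\varepsilon(\mu,\nu)\asymp\sup_{\|f\|_{H_t}\le1}\Bigl|\int_\X\frac{f}{r_{\mu,t}}\dx(\mu-\nu)\Bigr|^2.
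\]
\end{proposition}

\begin{proof}
Put $r=r_{\mu,t}$, $s=r_{\nu,t}$ and $D=\|r-s\|_{H_t}\le2$.
By \eqref{eq:identity} and $\|f\|_\infty\le C\|f\|_{H_t}$, the supremum is at most $CD^2$.
Choosing $f$ proportional to $r-s$ shows that it is at least $D^2$.
It remains to prove $S_\varepsilon(\mu,\nu)\asymp D^2$.

The function $q(x,y)=k_t(x,y)/(r(x)s(y))$ has integral $\langle r,s\rangle_{H_t}=1-D^2/2$ with respect to $\mu\otimes\nu$.
Inserting $(-\varepsilon\log r,-\varepsilon\log s)$ into \eqref{eq:dual} therefore gives $S_\varepsilon(\mu,\nu)\ge\varepsilon D^2/2$.
For the converse, set
\[
p(x,y)=q(x,y)-\Bigl(\frac{s(x)}{r(x)}-1\Bigr)-\Bigl(\frac{r(y)}{s(y)}-1\Bigr)-\frac{D^2}2.
\]
Since $\int q(\cdot,y)\dx\nu(y)=s/r$ and $\int q(x,\cdot)\dx\mu(x)=r/s$, the measure $p\,(\mu\otimes\nu)$ has marginals $\mu$ and $\nu$.
Moreover, $|p-q|\le CD$ and $q\ge\gamma$, so that $p>0$ if $D$ is below some constant $D_0>0$.
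In this case, \eqref{eq:primal} and $\log u\le u-1$ imply
\[
S_\varepsilon(\mu,\nu)\le\varepsilon\int_{\X^2}p\log\frac pq\dx(\mu\otimes\nu)
\le\varepsilon\int_{\X^2}\frac{(p-q)^2}q\dx(\mu\otimes\nu)+\frac{\varepsilon D^2}2\le CD^2.
\]
For $D\ge D_0$, we use $S_\varepsilon\le2\max|K|$.
\end{proof}

For a linear space $W\subset C(\X)$, define
\[
\Delta_t(W)\coloneqq\sup_{y\in\X}\inf_{w\in W}\bigl\|k_t(\cdot,y)/r_{\mu,t}-w\bigr\|_\infty.
\]
Writing the supremum in Proposition~\ref{prop:equiv} as a double integral, as in \eqref{eq:discrepancy}, we obtain
\begin{equation}\label{eq:exact}
S_\varepsilon(\mu,\nu)\le C\Delta_t(W)\qquad\text{if }\int_\X w\dx(\mu-\nu)=0\text{ for all }w\in W.
\end{equation}

\section{Singularities of the potentials}\label{sec:potentials}

\paragraph{Rigidity for the Gaussian kernel}
We first show that the singularities of two potentials almost never cancel.

\begin{lemma}\label{lem:rigid}
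Let $K$ be as in {\rm(G)}, let $t>0$, and let $\alpha,\beta$ be compactly supported probability measures on $\R^d$.
Suppose that
\[
h(x)=\log\int e^{tK(x,y)}\dx\alpha(y)-\log\int e^{tK(x,y)}\dx\beta(y),\qquad x\in\R^d,
\]
has an entire extension with $|h(z)|\le Me^{M\|z\|^2}$ for some $M>0$.
Then $\alpha=\beta$, or both are Dirac measures.
\end{lemma}

\begin{proof}
Let both supports lie in the ball of radius $R$ around $0$.
Consider the random variables $U_x=K(x,Y)$ and $V_x=K(x,Y')$ with $Y\sim\alpha$ and $Y'\sim\beta$, and let $\kappa_j(x)$ be the difference of their $j$-th cumulants.

\emph{Step 1: $U_x$ and $V_x+\kappa_1(x)$ have the same law.}
Fix a unit vector $e$.
A cumulant of order $j$ is a linear combination of products of moments whose orders add up to $j$.
Hence, $s\mapsto\kappa_j(se)$ is entire and bounded by $C_je^{j|s|^2+2jR|s|}$.
For an integer $n\ge M+1$, the entire function
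\[
h_n(s)=h(se)-\sum_{j=1}^{n-1}\frac{t^j}{j!}\kappa_j(se)
\]
is thus $O(e^{(n-1/2)|s|^2})$ on $\CC$.
If a random variable satisfies $|U|\le u$, then $w\mapsto\log\mathbb E\,e^{wU}$ is holomorphic and bounded by $2$ for $|w|\le1/(2u)$.
So its Taylor polynomial of degree $n-1$ has error at most $4(2tu)^n$ at $w=t$, provided that $4tu\le1$.
For large real $|s|$, we apply this with $u=e^{-(|s|-R)^2}$ and get $h_n(s)=O(e^{-(n-1/4)s^2})$ on $\R$.
By Theorem~\ref{thm:hardy}, $h_n$ is a multiple of $e^{-(n-1/2)s^2}$, and the decay forces $h_n=0$.

It follows that $\kappa_n=0$ on $\R^d$ for all $n\ge M+1$.
For fixed $x$, the real analytic function $w\mapsto\log\mathbb E\,e^{wU_x}-\log\mathbb E\,e^{wV_x}$ on $\R$ is therefore a polynomial.
It is bounded by $|w|$, so it equals $w\kappa_1(x)$.
This proves the claim.

\emph{Step 2: Conclusion.}
If one of the measures is a Dirac measure, then $U_x$ and $V_x$ are constant for every $x$, and the other one is a Dirac measure as well.
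Suppose that neither is.
For a dense set of unit vectors $e$, the images of the two supports under $\langle e,\cdot\rangle$ have convex hulls $[a_-,a_+]$ and $[b_-,b_+]$ of positive length.
The essential supremum and infimum of
\[
e^{s^2}U_{se}=e^{2s\langle e,Y\rangle-\|Y\|^2}
\]
differ by $e^{2sa_\pm+O(1)}$ as $s\to\pm\infty$.
By Step 1, this difference is the same for $e^{s^2}V_{se}$, whence $a_\pm=b_\pm$.
Again by Step 1, the function
\[
g(s)=e^{s^2}\kappa_1(se)=\int e^{2s\langle e,y\rangle-\|y\|^2}\dx(\alpha-\beta)(y)
\]
is, for real $s$, the difference of the two essential infima.
Thus, $|g(s)|\le\min\{e^{2sa_-},e^{2sa_+}\}$.
Now $g(s)e^{-(a_++a_-)s}$ is of exponential type, bounded on $i\R$, and bounded by $e^{-(a_+-a_-)|s|}$ on $\R$.
The Phragm\'en--Lindel\"of principle in the four quadrants and Liouville's theorem give $g=0$.
By continuity, $\kappa_1=\int K(\cdot,y)\dx(\alpha-\beta)(y)$ vanishes on $\R^d$.
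Taking Fourier transforms yields $\alpha=\beta$.
\end{proof}

By \cite[Prop.~5.8 and Cor.~6.1]{NS}, the difference of the limits of $\hat\varphi_\varepsilon$ and $\hat\psi_\varepsilon$ belongs to $H_K(\X)$.
For the Gaussian kernel, the uniform convergence cannot be improved to convergence in this space.

\begin{theorem}\label{thm:rkhs}
Consider case {\rm(G)} on a compact set $\X\subset\R^d$ with interior points.
Let $\mu,\nu\in\PP(\X)$ and $0<\varepsilon<\infty$.
Then $\hat\varphi_\varepsilon-\hat\psi_\varepsilon\in H_K(\X)+\R$ if and only if $\mu=\nu$ or both are Dirac measures.
\end{theorem}

\begin{proof}
Let $\alpha$ and $\beta$ be the probability measures proportional to $e^{t\hat\varphi_\varepsilon}\mu$ and $e^{t\hat\psi_\varepsilon}\nu$.
By \eqref{eq:potentials}, $t(\hat\varphi_\varepsilon-\hat\psi_\varepsilon)$ agrees on $\X$, up to a constant, with the function $h$ of Lemma~\ref{lem:rigid}.
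This function is real analytic on $\R^d$.
If its restriction lies in $H_K(\X)+\R$, the identity theorem shows that it has an entire extension of the required growth.
Hence, either $\mu$ and $\nu$ are Dirac measures, or $\alpha=\beta$.
In the latter case $\hat\varphi_\varepsilon-\hat\psi_\varepsilon$ is constant, and so $\mu=\nu$.

Conversely, the difference is constant for $\mu=\nu$.
For $\mu=\delta_a$ and $\nu=\delta_b$, it equals $K(\cdot,a)-K(\cdot,b)$ up to a constant.
\end{proof}

\paragraph{Moving zeros}
From now on, $\X=[-1,1]^d$.
The singularities of the potential $-\varepsilon\log r_{\mu,t}$ are the zeros of $r_{\mu,t}$.
None of them is real.

\begin{lemma}\label{lem:zeros}
Let $d=1$, let $\mu\in\PP(\X)$ not be a Dirac measure, and let $E\subset(0,\infty)$ be compact and not polar.
For $R>0$, consider the compact set
\[
Z\coloneqq\bigl\{z\in\CC:|z|\le R,\ r_{\mu,t}(z)=0\text{ for some }t\text{ with }1/t\in E\bigr\}.
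\]
\begin{itemize}
\item[i)] If $R$ is large enough, then $Z$ is not polar.
\item[ii)] If $1/t\in E$, $|z|\le R$ and $r_{\mu,t}(z)=0$, then $\|r_{\mu,t}/(\cdot-z)\|_{H_t}\le C$, uniformly in $t$ and $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $r_t=r_{\mu,t}$ and $\alpha=\mu/r_t$.

i) First, every $r_t$ has a zero.
Otherwise, $r_t=e^h$ with an entire function $h$ that is real on $\R$.
In case (Q), $r_t$ is of exponential type, so $h$ is affine.
But $h''(0)$ is $4t^2$ times the variance of $\alpha/\alpha(\X)$, which is positive.
In case (G), we have $\re h(z)\le C+te^{|z|^2}$, and the Borel--Carath\'eodory inequality gives $|h(z)|\le Ce^{4|z|^2}$.
This contradicts Lemma~\ref{lem:rigid}, applied to $\alpha/\alpha(\X)$ and $\delta_0$.

The set $T=\{1/\varepsilon:\varepsilon\in E\}$ is compact and not polar.
So it has a point $t_0$ all of whose neighborhoods meet $T$ in a non-polar set.
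Let $z_0$ be a zero of $r_{t_0}$.
By Lemma~\ref{lem:r}~ii), the Weierstrass preparation theorem and Puiseux's theorem, there are an integer $p\ge1$ and a function $\zeta$, holomorphic near $0$, such that
\[
\zeta(0)=z_0\qquad\text{and}\qquad r_{t_0+s^p}(\zeta(s))=0.
\]
If $\zeta$ were constant, then $r_t(z_0)=0$ for all $t>0$, although $r_t(z_0)\to1$ as $t\downarrow0$.
Hence, for small $s_0>0$, it maps the non-polar set $\{s\in\CC:|s|\le s_0,\ t_0+s^p\in T\}$ onto a bounded non-polar set.
This set lies in $Z$ for large $R$.

ii) In case (Q), the claim follows from
\[
\frac{r_t(x)-r_t(z)}{x-z}=\int_\X\int_0^12ty\,e^{2t(1-u)zy}\,k_t(x,uy)\dx u\dx\alpha(y).
\]
In case (G), we put $f_n=\int K(\cdot,y)^n\dx\alpha(y)$ and $g_n=(f_n-f_n(z))/(\cdot-z)$, so that
\[
\frac{r_t}{\cdot-z}=\sum_{n\ge1}\frac{t^n}{n!}g_n.
\]
From $|f_n(u+iv)|\le Ce^{nv^2}$ we get $|g_n(u+iv)|\le C^ne^{nv^2}/(1+|u|)$.
This is immediate at distance at least $1$ from $z$ and follows from the maximum principle elsewhere.
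Thus, $\|g_n\|_{H_{K^n}}\le C^n$ by \eqref{eq:gaussnorm}.
Since $k_t=\sum_{n\ge0}t^nK^n/n!$, the norm formula for sums of kernels yields
\[
\Bigl\|\frac{r_t}{\cdot-z}\Bigr\|_{H_t}^2\le\sum_{n\ge1}\frac{t^n}{n!}\|g_n\|_{H_{K^n}}^2\le C.\qedhere
\]
\end{proof}

The next proposition is the key estimate.
With one parameter, moments of order $n$ are controlled at the price $e^{Cn\log n}$.
With a range of parameters, the logarithm disappears in one coordinate.

\begin{proposition}\label{prop:moments}
Let $m\ge n\ge2$ and $\mu,\nu\in\PP(\X)$.
\begin{itemize}
\item[i)] In case {\rm(Q)} with fixed $\varepsilon$, every polynomial $P$ of degree at most $n$ in each variable satisfies
\[
\Bigl|\int_\X P\dx(\mu-\nu)\Bigr|\le e^{Cn\log n}\|P\|_\infty S_\varepsilon(\mu,\nu)^{1/2}.
\]
\item[ii)] Let $E\subset(0,\infty)$ be compact and not polar, and let $\mu_1\in\PP([-1,1])$ not be a Dirac measure.
Assume that $d=1$ and $\mu=\mu_1$, or that we are in case {\rm(Q)} and $\mu=\mu_1\otimes\mu'$.
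There is $\theta=\theta(\mu,E)>0$ such that every polynomial $P$ of degree at most $m$ in $x_1$ and at most $n$ in each other variable satisfies
\[
\Bigl|\int_\X P\dx(\mu-\nu)\Bigr|\le e^{C(m+n\log n)}\|P\|_\infty S_E(\mu,\nu)^\theta.
\]
\end{itemize}
\end{proposition}

\begin{proof}
By expansion in Chebyshev polynomials, the absolute values of the coefficients of $P$ add up to at most $e^{Cn}\|P\|_\infty$ in i) and $e^{Cm}\|P\|_\infty$ in ii).
So it suffices to treat monomials.

i) The power series of $k_t$ shows that $w\mapsto e^{2t\sum_i x_iw_i}$ is a holomorphic map from $\CC^d$ to $H_t$ with norm $e^{t\|w\|^2}$.
Let $\beta\in\{0,\dots,n\}^d$.
Cauchy's estimate on the unit polydisc around $y\in\X$ gives $\|x^\beta k_t(\cdot,y)\|_{H_t}\le C\beta!\,(2t)^{-|\beta|}$.
Integrating against $\mu/r_{\mu,t}$, we get
\begin{equation}\label{eq:monomial}
\|x^\beta r_{\mu,t}\|_{H_t}\le e^{Cn\log n},
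\end{equation}
uniformly for $t$ in compact subsets of $(0,\infty)$.
Now Proposition~\ref{prop:equiv} applies.

ii) Write $x=(x_1,x')$, where everything involving $x'$ is omitted if $d=1$.
Uniqueness in Lemma~\ref{lem:r} implies $r_{\mu,t}(x)=r_{\mu_1,t}(x_1)r_{\mu',t}(x')$, and $H_t$ is the tensor product of the corresponding spaces.
For $\beta\in\{0,\dots,n\}^{d-1}$, consider the Cauchy transform
\[
F(z)=\int_\X\frac{(x')^\beta}{z-x_1}\dx(\mu-\nu)(x),\qquad z\in\CC\setminus[-1,1].
\]
Let $Z$ be a non-polar set as in Lemma~\ref{lem:zeros} for $\mu_1$.
Given $z\in Z$, choose $t$ with $1/t\in E$ and $r_{\mu_1,t}(z)=0$.
The integrand then equals $f/r_{\mu,t}$ with
\[
f(x)=\frac{r_{\mu_1,t}(x_1)}{z-x_1}\,(x')^\beta r_{\mu',t}(x').
\]
Lemma~\ref{lem:zeros}~ii), \eqref{eq:monomial} and Proposition~\ref{prop:equiv} yield $|F|\le e^{Cn\log n}S_E(\mu,\nu)^{1/2}$ on $Z$.

Let $\Omega$ be the exterior of an ellipse with foci $\pm1$, so thin that $\Omega$ contains $Z$ and the circle $|z|=2$.
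On $\Omega$ we have $|F|\le C$.
By Theorem~\ref{thm:two}, it follows that $|F|\le e^{Cn\log n}S_E(\mu,\nu)^\theta$ on this circle.
The claim follows from
\[
\int_\X x_1^j(x')^\beta\dx(\mu-\nu)=\frac1{2\pi i}\oint_{|z|=2}z^jF(z)\dx z,\qquad 0\le j\le m.\qedhere
\]
\end{proof}

\section{Dithering}\label{sec:dithering}

In this section, we make the following assumption.
\begin{itemize}
\item[(A)] The target is $\mu=\mu_1\otimes\dots\otimes\mu_d$, where each $\mu_i$ has a density on $[-1,1]$ lying between two positive constants.
In case (Q) the dimension is arbitrary, and in case (G) we have $d=1$.
\end{itemize}
For compact $E\subset(0,\infty)$, the optimal errors are
\[
e_N(E)\coloneqq\inf_{\nu\in\PP^N_{\rm atom}}S_E(\mu,\nu),\qquad
e_N^{\rm emp}(E)\coloneqq\inf_{\nu\in\PP^N_{\rm emp}}S_E(\mu,\nu).
\]
We write $e_N(\varepsilon)$ and $e_N^{\rm emp}(\varepsilon)$ if $E=\{\varepsilon\}$, and set $\ell_d(N)\coloneqq N^{1/d}(\log N)^{1-1/d}$.

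\paragraph{Approximation spaces}
In view of \eqref{eq:exact}, upper bounds require spaces $W$ of low dimension for which $\Delta_t(W)$ is small.

\begin{lemma}\label{lem:single}
Fix $t>0$.
For large $n$, let $p_{i,n}$ be the Taylor polynomial of degree $n$ of $r_{\mu_i,t}$ at $0$, and put $W_i=\Pi_n/p_{i,n}$.
Then $1\in W_i$, and $W=W_1\otimes\dots\otimes W_d$ satisfies
\[
\Delta_t(W)\le e^{-\gamma n\log n}\quad\text{in case {\rm(Q)}},\qquad
\Delta_t(W)\le e^{-\gamma n\log\log n}\quad\text{in case {\rm(G)}}.
\]
\end{lemma}

\begin{proof}
Since $k_t(\cdot,y)/r_{\mu,t}$ is a product of bounded univariate factors, we may assume $d=1$.
Take $\rho=n$ in case (Q) and $\rho=\sqrt{\log n}$ in case (G).
On $|z|\le\rho$, both $k_t(\cdot,y)$ and $r_{\mu,t}$ are bounded by $e^{Cn}$.
Their Taylor polynomials of degree $n$ thus have error at most $e^{Cn}\rho^{-n}$ on $[-1,1]$.
As $r_{\mu,t}\ge\gamma$ there, the quotient of these polynomials is the desired approximation.
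\end{proof}

For a range of parameters, we separate the nearest poles of $1/r_{\mu_i,t}$ from the rest, as is done in rational Gauss quadrature \cite{Gautschi}.
The poles of all coordinates are driven by the same parameter $t$, which saves dimensions.

\begin{lemma}\label{lem:range}
Let $T\subset(0,\infty)$ be a nondegenerate compact interval.
For large $L$, there is a space $W$ of polynomials with $1\in W$,
\[
\dim W\le C\frac{L^d}{(\log L)^{d-1}}\qquad\text{and}\qquad\sup_{t\in T}\Delta_t(W)\le e^{-L/2}.
\]
For $d=1$, one can take $W=\Pi_M$ with $M\le CL$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:r} and compactness, the univariate factors $g(z)=k_t(z,y)/r_{\mu_i,t}(z)$ are holomorphic and bounded for $(t,z)$ in a complex neighborhood of $T\times[-1,1]$, uniformly in $y\in[-1,1]$.
Hence, interpolation at Chebyshev points converges geometrically in either variable.
Recall also that its Lebesgue constants grow logarithmically, see \cite[Chs.~8 and 15]{Trefethen}.
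In particular, there is $M$ with $L\le M\le CL$ such that the interpolation operator $I$ onto $\Pi_M$ satisfies $\|g-Ig\|_\infty\le e^{-L}$ for all $i$, $y$ and $t\in T$.
This settles $d=1$.
In the remainder, we are in case (Q) and put
\[
\rho=L^{1/4},\qquad n=\lceil8L/\log L\rceil,\qquad\text{so that }\rho^{-n}\le e^{-2L}.
\]

\emph{Step 1: One factor.}
Fix $i$ and $t\in T$, and write $r=r_{\mu_i,t}$.
We have $|r(z)|\le Ce^{C|z|}$ and $r(0)\ge\gamma$.
By Jensen's formula, $r$ has $J\le C\rho$ zeros in $|z|\le2\rho$, counted with multiplicity.
Let $B$ be the monic polynomial with these zeros, which has real coefficients.
By \eqref{eq:r}, $\re r(z)>0$ for $|\im z|<\pi/(4t)$, so that $|B|\ge e^{-C\rho}$ on $[-1,1]$.

The entire function $u=r/B$ has no zeros in $|z|\le2\rho$.
Since $|B|\ge1$ on $|z|=3\rho$, it satisfies $|u|\le e^{C\rho}$ inside this circle.
Further, $|u(0)|\ge\gamma(2\rho)^{-J}$.
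Harnack's inequality for the nonnegative harmonic function $C\rho-\log|u|$ gives $|u|\ge e^{-C\rho\log\rho}$ on $|z|\le\rho$.
So $Bg=k_t(\cdot,y)/u$ is bounded by $e^{C\rho\log\rho}$ on this disc, and its Taylor polynomial $p\in\Pi_n$ fulfills
\[
\|g-p/B\|_\infty\le e^{C\rho\log\rho}\rho^{-n}\le e^{-3L/2}.
\]
It follows that $\|g-I(p/B)\|_\infty\le2e^{-L}$.
Division with remainder shows
\[
I(p/B)\in\Pi_n+R_{i,t},\qquad R_{i,t}\coloneqq I(\Pi_{J-1}/B)\subset\Pi_M.
\]
The space $R_{i,t}$ does not depend on $y$ and has dimension at most $C\rho$.

\emph{Step 2: All parameters.}
Choose at most $CL$ Chebyshev points $t_l\in T$ such that interpolation of $t\mapsto k_t(x,y)/r_{\mu,t}(x)$ has error at most $e^{-L}$ on $T$ for all $x,y\in\X$.
Put
\begin{equation}\label{eq:W}
W=\sum_l\bigotimes_{i=1}^d\bigl(\Pi_n+R_{i,t_l}\bigr).
\end{equation}
Step 1 gives $\Delta_{t_l}(W)\le Ce^{-L}$, and therefore $\Delta_t(W)\le Ce^{-L}\log L\le e^{-L/2}$ on $T$.

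To bound the dimension, we expand the tensor products.
Every term with at most one factor $R_{i,t_l}$ consists of polynomials of degree at most $M$ in one variable and at most $n$ in the others.
Together, these terms span at most $d(M+1)(n+1)^{d-1}$ dimensions.
There are at most $CL$ other terms, each of dimension at most $C\rho^2n^{d-2}\le Cn^{d-1}$.
Hence, $\dim W\le CLn^{d-1}$.
\end{proof}

\paragraph{Free weights}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(A)}.
Let $\varepsilon>0$, and let $E\subset(0,\infty)$ be compact and not polar.
The following holds for large $N$.
\begin{itemize}
\item[i)] In both cases, $-\log e_N(E)\asymp N^{1/d}(\log N)^{1-1/d}$.
\item[ii)] In case {\rm(Q)}, $-\log e_N(\varepsilon)\asymp N^{1/d}\log N$.
In case {\rm(G)}, $-\log e_N(\varepsilon)\gtrsim N\log\log N$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Apply Lemma~\ref{lem:range} with an interval $T$ containing the reciprocals of the elements of $E$ and with $L=\gamma\ell_d(N)$.
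If $\gamma$ is small, then $\dim W\le N$.
Theorem~\ref{thm:quad}~i) and \eqref{eq:exact} give $e_N(E)\le Ce^{-L/2}$.

For the lower bound, let $\nu\in\PP^N_{\rm atom}$ and set
\begin{equation}\label{eq:degrees}
n=\bigl\lceil(N/\log N)^{1/d}\bigr\rceil,\qquad m=\lceil n\log N\rceil.
\end{equation}
Then $mn^{d-1}\ge N$ and $m+n\log n\le C\ell_d(N)$.
By counting dimensions, there is a real polynomial $Q$ of degree at most $m$ in $x_1$ and at most $n$ in each other variable which vanishes on the support of $\nu$ and has $\|Q\|_\infty=1$.
Markov's inequality bounds its partial derivatives by $m^2$.
So $|Q|\ge\frac12$ on a cube of side length $\gamma m^{-2}$ in $\X$, and Proposition~\ref{prop:moments}~ii) yields
\[
\gamma m^{-2d}\le\int_\X Q^2\dx\mu=\int_\X Q^2\dx(\mu-\nu)\le e^{C\ell_d(N)}S_E(\mu,\nu)^\theta.
\]
Thus, $S_E(\mu,\nu)\ge e^{-C\ell_d(N)}$.

ii) For the upper bounds on $e_N(\varepsilon)$, we use Lemma~\ref{lem:single} with $n=\lfloor N^{1/d}\rfloor-1$ instead of Lemma~\ref{lem:range}.
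For the lower bound in case (Q), we repeat the last argument with $m=n=\lceil N^{1/d}\rceil$ and Proposition~\ref{prop:moments}~i).
\end{proof}

\begin{remark}\upshape\textbf{(Finitely many parameters)}
The loss cannot be detected on a coarse grid of parameters.
In case (Q), let $E_N$ consist of at most $N^{1/(2d)}$ points of a fixed compact interval in $(0,\infty)$.
Take $L=\gamma N^{1/d}\log N$ and use the reciprocals of these points as the $t_l$ in \eqref{eq:W}.
Then $\dim W\le(n+1)^d+CL^{1/2}\rho n^{d-1}\le Cn^d$, which is at most $N$ for small $\gamma$.
Hence, $-\log e_N(E_N)\asymp N^{1/d}\log N$, just as for a single parameter.
\end{remark}

\paragraph{Equal weights}
The dithering problem in \cite{NS} prescribes equal weights.
As in Bernstein's work on Chebyshev quadrature \cite{Bernstein}, the boundary then reduces the effective number of points to $\sqrt N$.
The gap persists.

\begin{theorem}\label{thm:emp}
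Under the assumptions of Theorem~\ref{thm:main}, the following holds for large $N$.
\begin{itemize}
\item[i)] In both cases, $-\log e_N^{\rm emp}(E)\lesssim N^{1/(2d)}(\log N)^{1-1/d}$.
If $d=1$, then $-\log e_N^{\rm emp}(E)\asymp\sqrt N$.
\item[ii)] In case {\rm(Q)}, $-\log e_N^{\rm emp}(\varepsilon)\asymp N^{1/(2d)}\log N$ if $N$ is a $d$-th power.
In case {\rm(G)}, $-\log e_N^{\rm emp}(\varepsilon)\gtrsim\sqrt N\log\log N$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with the lower bounds for the errors.
The formula
\[
q_m(\cos\vartheta)=\Bigl(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\Bigr)^4,\qquad0\le\vartheta\le\pi,
\]
defines a polynomial of degree less than $2m$.
Its value lies between $0$ and $\min\{1,(\pi/(m\vartheta))^4\}$, and is at least $\gamma$ for $\vartheta\le1/m$.
Put $Q(x)=q_m(x_1)\prod_{i\ge2}q_n(x_i)$ and $v=(mn^{d-1})^{-2}$.
By (A), there is a constant $C_0\ge1$ with
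\[
\int_\X Q\dx\mu\le C_0v,\qquad\int_\X Q^2\dx\mu\ge v/C_0.
\]
Since $Q\ge0$, every $\nu\in\PP^N_{\rm emp}$ satisfies $\int Q^2\dx\nu\le N(\int Q\dx\nu)^2$.
If $\nu$ integrates both $Q$ and $Q^2$ with error at most $v/(2C_0)$, we obtain $v/(2C_0)\le N(2C_0v)^2$, that is, $(mn^{d-1})^2\le8C_0^3N$.

Let $N'=\lceil3C_0^{3/2}\sqrt N\rceil$ and choose $m,n$ by \eqref{eq:degrees} with $N'$ in place of $N$.
Then the last inequality fails, so one of the two errors exceeds $v/(2C_0)$.
Proposition~\ref{prop:moments}~ii) gives $S_E(\mu,\nu)\ge e^{-C\ell_d(N')}$.
In case (Q), the choice $m=n=\lceil(N')^{1/d}\rceil$ and Proposition~\ref{prop:moments}~i) give the lower bound for $e_N^{\rm emp}(\varepsilon)$.

For the upper bounds, consider $W_i=\Pi_n/p_{i,n}$ from Lemma~\ref{lem:single}.
The denominators converge in $C^1([-1,1])$ to a positive function.
Hence, the inequality $\|p'\|_{L^1}\le Cn^2\|p\|_{L^1}$ for $p\in\Pi_n$, see \cite{HST}, implies
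\[
\int_{-1}^1|w'|\dx x\le Cn^2\int|w|\dx\mu_i\le2Cn^2\max w
\qquad\text{for }w\in W_i\text{ with }\int w\dx\mu_i=0.
\]
Let $N=M^d$ and $n=\lfloor\gamma\sqrt M\rfloor$ with small $\gamma$.
By Theorem~\ref{thm:quad}~ii), some empirical measure with $M$ points agrees with $\mu_i$ on $W_i$.
The product of these measures lies in $\PP^N_{\rm emp}$ and agrees with $\mu$ on $W_1\otimes\dots\otimes W_d$.
Now \eqref{eq:exact} and Lemma~\ref{lem:single} complete the proof of ii).
For $d=1$, the same argument with $\Pi_n$ and Lemma~\ref{lem:range} completes the proof of i).
\end{proof}

Finally, we pass from the worst parameter in a set to almost every parameter.

\begin{corollary}\label{cor:sequence}
Assume {\rm(A)} and let $\nu_N\in\PP^N_{\rm atom}$ be any sequence.
For all $\varepsilon>0$ outside a polar set,
\[
\liminf_{N\to\infty}\frac{\log S_\varepsilon(\mu,\nu_N)}{\log e_N(\varepsilon)}=0.
\]
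For these $\varepsilon$, there are no $C,\theta>0$ such that $S_\varepsilon(\mu,\nu_N)\le Ce_N(\varepsilon)^\theta$ for all $N$.
The same holds for $\nu_N\in\PP^N_{\rm emp}$ and $e_N^{\rm emp}$, with $N$ running through the $d$-th powers.
\end{corollary}

\begin{proof}
Let $A$ be the Borel set of all $\varepsilon$ for which $S_\varepsilon(\mu,\nu_N)^{1/\ell_d(N)}\to0$.
Suppose that $A$ is not polar, so that it carries a compactly supported probability measure of finite energy.
By Egorov's theorem, the convergence is uniform on a compact set $E\subset A$ of positive measure.
This set is not polar, in contradiction to Theorem~\ref{thm:main}~i).
For $\varepsilon\notin A$, we have $-\log S_\varepsilon(\mu,\nu_N)=O(\ell_d(N))$ along a subsequence, and Theorem~\ref{thm:main}~ii) gives the claim.
For equal weights, we use $\ell_d(\sqrt N)$ and Theorem~\ref{thm:emp}.
\end{proof}

In case (G), let $\nu_N$ minimize $\mathscr D_K(\mu,\cdot)$ over $\PP^N_{\rm emp}$.
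For each fixed $N$, the pointwise convergence and the $\Gamma$-convergence in \cite[Props.~5.3 and 6.3]{NS} imply that $S_\varepsilon(\mu,\nu_N)/e_N^{\rm emp}(\varepsilon)\to1$ as $\varepsilon\to\infty$.
By Corollary~\ref{cor:sequence}, the same quotient is unbounded in $N$ for almost every $\varepsilon$, however large.

\section{Conclusions}\label{sec:conclusions}

Under assumption (A), the optimal dithering rate requires points tuned to the regularization parameter.
For free weights, and for equal weights on an interval, we found the exact order of the exponent that remains when a range of parameters has to be served.
For the Gaussian kernel, we also saw that the convergence of the potentials in \cite{NS} does not take place in the Hilbert space of the kernel.

Several cases are not settled.
For $d\ge2$, our lower bound for a range of parameters needs a product structure, which makes the zero set of $r_{\mu,t}$ contain moving hyperplanes.
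We do not know the rate for general densities, nor whether Theorem~\ref{thm:emp}~i) is sharp for $d\ge2$.
Moreover, the arguments rely on analytic costs and say nothing about the cost $\|x-y\|$ used in the experiments of \cite{NS}.

\appendix
\section{Basic theorems}

The first result is the complex analytic core of Hardy's uncertainty principle, see \cite[Lem.~2.1]{SS}.

\begin{theorem}[Hardy]\label{thm:hardy}
Let $a>0$ and let $g$ be entire with $|g(z)|\le Ce^{a|z|^2}$ on $\CC$ and $|g(x)|\le Ce^{-ax^2}$ on $\R$.
Then $g$ is a constant multiple of $e^{-az^2}$.
\end{theorem}

The second one combines the two-constants theorem with the positivity of the harmonic measure of a non-polar set, see \cite[Sect.~4.3]{Ransford} and \cite[Sect.~4.5]{Klimek}.

\begin{theorem}[Two constants]\label{thm:two}
Let $Z$ and $A$ be compact subsets of a domain $\Omega\subset\CC$, where $Z$ is not polar.
There is $\theta\in(0,1]$ such that every bounded holomorphic function $F$ on $\Omega$ satisfies
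\[
\max_A|F|\le\bigl(\max_Z|F|\bigr)^\theta\bigl(\sup_\Omega|F|\bigr)^{1-\theta}.
\]
\end{theorem}

Part i) of the last theorem is Tchakaloff's theorem, and part ii) is a special case of a result of Kane \cite{Kane}.

\begin{theorem}[Exact quadrature]\label{thm:quad}
Let $\mu\in\PP(\X)$ and let $W\subset C(\X)$ be a finite-dimensional space with $1\in W$.
\begin{itemize}
\item[i)] Some probability measure with at most $\dim W$ atoms agrees with $\mu$ on $W$.
\item[ii)] Let $\X=[-1,1]$ be the support of $\mu$, let $W\subset C^1(\X)$, and put $V=\{w\in W:\int w\dx\mu=0\}$.
If $\int_{-1}^1|w'|\dx x\le A\max w$ for all $w\in V$ and some $A>0$, then for each integer $M>A$ some $\nu\in\PP^M_{\rm emp}$ agrees with $\mu$ on $W$.
\end{itemize}
\end{theorem}

\begin{proof}
i) This is Carath\'eodory's theorem for the compact set of point evaluations on $W$, which lies in an affine hyperplane.

ii) Equip $V$ with an inner product.
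For $w\in V$, let $\sigma_w$ be the probability measure with density proportional to $e^{\lambda w}$, and let $x_j(w)$ be its quantile of order $(j-\frac12)/M$, $j=1,\dots,M$.
These points depend continuously on $w$.
Splitting $[-1,1]$ into $M$ intervals of equal $\sigma_w$-mass gives
\[
\frac1M\sum_{j=1}^Mw(x_j(w))\ge\int w\dx\sigma_w-\frac1M\int_{-1}^1|w'|\dx x\ge\int w\dx\sigma_w-\frac AM\max w.
\]
On the unit sphere of $V$, the function $\max w$ is bounded away from zero, and $\int w\dx\sigma_w$ increases to it as $\lambda\to\infty$, uniformly by Dini's theorem.
So the right-hand side is positive on the sphere for large $\lambda$.
Define $G\colon V\to V$ by $\langle G(w),v\rangle=\sum_jv(x_j(w))$.
Then $\langle G(w),w\rangle>0$ on the sphere, and Brouwer's theorem provides a zero $w$ of $G$.
The points $x_j(w)$ define $\nu$.
\end{proof}

\end{document}
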